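# ADMISSIBLE STEP SIZES FOR THE SPLIT FEASIBILITY PROBLEM WITH GENERALIZED PROJECTIONS IN BANACH SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $A\ne0$ be a bounded linear operator between uniformly convex Banach spaces with Fréchet differentiable norms. We ask when the shrinking projection method with generalized projections has a constant step size that works for every consistent split feasibility problem with operator $A$. Such a step exists if and only if $L\|x\|^2-\|Ax\|^2$ is convex for some $L$, and the least such $L$ determines the largest step up to a sharp factor of two. On $L^p$, $2<p<\infty$, the condition means that $A$ preserves disjointness and is bounded below. On $\ell^p$, $1<p<2$, it means that $A$ preserves disjointness or has rank one. On a space not isomorphic to a Hilbert space, it holds only for a meagre set of operators. For a Hilbert domain we find the best step size bound depending on the operator only through its norm, which answers a question of Takahashi.

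*2020 Mathematics Subject Classification.* 47J25, 47H09, 46B20, 47B38.

*Key words and phrases.* Split feasibility problem, generalized projection, shrinking projection method, step size, disjointness preserving operator.

## 1. Introduction

Let $E$ and $F$ be real Banach spaces, let $C\subset E$ and $D\subset F$ be nonempty closed convex sets, and let $A:E\to F$ be a nonzero bounded linear operator. The *split feasibility problem* [7] asks for a point of $\Omega=C\cap A^{-1}D$. It is *consistent* if $\Omega\neq\emptyset$. In Hilbert spaces it is usually treated through the mapping $P_C(I-rA^*(I-P_D)A)$, where $P_C$ and $P_D$ are metric projections, and the step size $r$ is chosen from $\|A\|$ alone [6]. Using the shrinking projection method of [20], Takahashi showed that the same choice is possible when the target is a Banach space.

**Theorem 1.1** ([19, Theorem 3.2]). *Suppose that $E$ is a Hilbert space, $F$ is uniformly convex with a Fréchet differentiable norm and duality mapping $J_F$, $\Omega\ne\emptyset$, and $0<r\|A\|^2\le2$. Given $x_1\in E$ and $u_n\to u$ in $E$, put $C_1=E$ and*
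$$\begin{cases}z_n=P_C\big(x_n-rA^*J_F(Ax_n-P_DAx_n)\big),\\ C_{n+1}=\{z\in C_n:\|z_n-z\|\le\|x_n-z\|\},\\ x_{n+1}=P_{C_{n+1}}u_{n+1}.\end{cases}$$
*Then $x_n\to P_\Omega u$.*

The same paper describes $\Omega$ as the fixed point set of a second mapping,
$$Sx=Q_CJ_E^{-1}\big(J_Ex-rA^*(J_FAx-J_FQ_DAx)\big),\tag{1.1}$$
where $Q_C$ and $Q_D$ are the generalized projections associated with $\phi(x,y)=\|x\|^2-2\langle x,Jy\rangle+\|y\|^2$. It leaves open whether Theorem 1.1 holds with generalized projections, and whether $E$ may be a Banach space. The method corresponding to (1.1) is
$$\begin{cases}z_n=Sx_n,\\ C_{n+1}=\{z\in C_n:\phi(z,z_n)\le\phi(z,x_n)\},\\ x_{n+1}=Q_{C_{n+1}}u_{n+1},\end{cases}\tag{1.2}$$
again with $C_1=E$. We call $r>0$ *admissible for $A$* if, for all $C,D$ with $\Omega\ne\emptyset$, all $x_1\in E$ and all $u_n\to u$, the sequence (1.2) is well defined and converges strongly to $Q_\Omega u$.

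The question of this paper is: *which operators have an admissible step size at all?* We assume throughout that $E$ and $F$ are nonzero uniformly convex spaces with Fréchet differentiable norms. Put
$$L(A)=\sup_{x\ne y}\frac{\phi(Ax,Ay)}{\phi(x,y)}\in[\|A\|^2,\infty].$$
We prove that the admissible steps form a possibly empty interval $(0,\rho(A)]$, and that
$$\frac1{L(A)}\le\rho(A)\le\frac2{L(A)}.$$
For every $r>2/L(A)$ the method fails on a problem in which $C$ is a line and $D$ is a point. We then determine how restrictive the condition $L(A)<\infty$ is.

- If $E$ is a Hilbert space of dimension at least two, the best bound on $r\|A\|^2$ valid for all $A$ is $2/\sigma(F)$, where $\sigma(F)$ is the 2-smoothness constant of $F$. Thus the range in Theorem 1.1 survives only when $F$ is a Hilbert space (Theorem 3.5).
- If $E=F$ is not isomorphic to a Hilbert space, a generic operator has no admissible step (Theorem 3.6).
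- For $A:L^p(\mu)\to L^q(\nu)$ the condition is a weighted norm inequality. We list its solutions when $p>2$, when $q\ge2$, when $\nu$ is purely atomic, and when $A$ is onto (Theorem 3.8). For example, an invertible matrix acting on $\ell^p_n$, $p\neq2$, has an admissible step exactly when it is a permutation matrix times a diagonal matrix.

The earlier results that we know give sufficient conditions for convergence. Schöpfer, Schuster and Louis [18] and Wang [21] solved split feasibility problems in Banach spaces by Bregman projection methods. Kawasaki and Manaka [12] proved convergence of hybrid methods for several kinds of projections, including generalized ones. The idea of requiring one Bregman distance to dominate the others is due to Byrne [5]. Dey, Gibali and Reich [8] recently used such a hypothesis for split problems in finite dimensions, and in optimization it is known as relative smoothness [4, 16]. Our bound $\rho(A)\ge1/L(A)$ adapts that idea. What appears to be new is that domination is necessary, together with the description of the operators and spaces for which it holds. Our negative results concern constant steps in (1.2); they do not exclude line searches or other sets $C_n$.

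## 2. Preliminaries

Under our assumptions, the duality mappings of $E$ and $F$ are homeomorphisms onto the duals, and $2J$ is the derivative of $\|\cdot\|^2$. We write $J$ and $\phi$ in both spaces. The function $\phi$ is convex in its first variable and vanishes only on the diagonal. It satisfies
$$(\|x\|-\|y\|)^2\le\phi(x,y),\tag{2.1}$$
$$\phi(x,y)=\phi(x,z)+\phi(z,y)+2\langle x-z,Jz-Jy\rangle,\tag{2.2}$$
$$\phi(x,y)+\phi(y,x)=2\langle x-y,Jx-Jy\rangle,\tag{2.3}$$
$$\phi(x+h,x)+\phi(x-h,x)=\|x+h\|^2+\|x-h\|^2-2\|x\|^2.\tag{2.4}$$
Since $\phi(x,y)=\|x\|^2-\|y\|^2-2\langle x-y,Jy\rangle$, we have, for $0\le L<\infty$,
$$L(A)\le L\iff x\mapsto L\|x\|^2-\|Ax\|^2\text{ is convex}.\tag{2.5}$$
The point $Q_Cx$ is the unique minimizer of $\phi(\cdot,x)$ on $C$.

**Lemma 2.1** ([2, 11]). *A point $z\in C$ equals $Q_Cx$ if and only if $\langle z-y,Jx-Jz\rangle\ge0$ for all $y\in C$. Moreover, $\phi(y,Q_Cx)\le\phi(y,x)$ for $y\in C$.*

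**Lemma 2.2** ([19, Lemma 3.1]). *If $\Omega\ne\emptyset$ and $r>0$, then the fixed point set of $S$ is $\Omega$.*

For constant $u_n$, the next lemma is contained in [9].

**Lemma 2.3.** *Let $\{C_n\}$ be a decreasing sequence of closed convex sets with intersection $C_0\neq\emptyset$, and let $u_n\to u$. Then $Q_{C_n}u_n\to Q_{C_0}u$. In particular, $Q_C$, $Q_D$ and $S$ are continuous.*

*Proof.* Put $x_n=Q_{C_n}u_n$ and $w=Q_{C_0}u$. We have $\phi(x_n,u_n)\le\phi(w,u_n)\to\phi(w,u)$. Hence $\{x_n\}$ is bounded and, since $Ju_n\to Ju$,
$$\limsup_n\phi(x_n,u)\le\phi(w,u).$$
Each weak cluster point lies in $C_0$, and so equals $w$ by weak lower semicontinuity. Thus $x_n\rightharpoonup w$ and $\limsup_n\|x_n\|\le\|w\|$. Uniform convexity gives $x_n\to w$. □

Define
$$\kappa(E)=\inf_{x\ne y}\frac{\phi(x,y)}{\|x-y\|^2}\le1,\qquad \sigma(E)=\sup_{x\ne y}\frac{\phi(x,y)}{\|x-y\|^2}\ge1.$$
The space is 2-uniformly convex if and only if $\kappa(E)>0$, and 2-uniformly smooth if and only if $\sigma(E)<\infty$. Furthermore, $\kappa(L^p)\ge p-1$ for $p\le2$ and $\sigma(L^p)\le p-1$ for $p\ge2$; see [3, 22]. If $\sigma(E)=1$, then (2.4) gives one inequality in the parallelogram law, and applying it to $x+h$ and $x-h$ gives the other. So $\sigma(E)=1$ exactly for Hilbert spaces.

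All Lebesgue spaces below are real, with $\sigma$-finite measures and exponents in $(1,\infty)$. We put $\operatorname{supp}x=\{x\ne0\}$ and ignore null sets. Two functions are *disjoint* if their supports are. An operator *preserves disjointness* if it sends disjoint functions to disjoint functions. For $x,h\in L^p(\mu)$, let
$$W_p(x,h)=\|x\|^{2-p}\int|x|^{p-2}h^2\,d\mu\quad(x\ne0),\qquad W_p(0,h)=\|h\|^2.$$
Here $0^{p-2}$ is $0$, $1$ or $\infty$ according as $p>2$, $p=2$ or $p<2$, and $\infty\cdot0=0$. Put $p_-=\min\{1,p-1\}$ and $p_+=\max\{1,p-1\}$. We need the following standard computation, including the case of an infinite limit.

**Lemma 2.4.** *For $x,h\in L^p(\mu)$, the limit*
$$H_p(x,h)=\lim_{t\to0}\frac{\|x+th\|^2+\|x-th\|^2-2\|x\|^2}{2t^2}$$
*exists in $[0,\infty]$, and $p_-W_p\le H_p\le p_+W_p$. If $\|x\|=1$, then*
$$H_p(x,h)=(p-1)W_p(x,h)+(2-p)\langle h,Jx\rangle^2.$$

*Proof.* The case $x=0$ is clear, so by homogeneity let $\|x\|=1$. Put $N(t)=\|x+th\|^p$. The nonnegative functions
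$$t^{-2}\big(|x+th|^p+|x-th|^p-2|x|^p\big)$$
tend pointwise to $p(p-1)|x|^{p-2}h^2$. For $|t|\le1$ they are bounded by a constant times $|x|^{p-2}h^2$ if $p\le2$, and by a constant times $(|x|+|h|)^p$ if $p>2$. Dominated convergence, or Fatou's lemma when $W_p(x,h)=\infty$, gives
$$t^{-2}\big(N(t)+N(-t)-2\big)\to p(p-1)W_p(x,h).$$
The formula now follows from $N(t)=1+p\langle h,Jx\rangle t+o(t)$ and
$$s^{2/p}=1+\tfrac2p(s-1)+\tfrac{2-p}{p^2}(s-1)^2+o\big((s-1)^2\big).$$
The bounds follow because $\langle h,Jx\rangle^2\le W_p(x,h)$ by the Cauchy–Schwarz inequality. □

We also use two classical results.

**Lemma 2.5** (Schwarz; see [23, Chapter I]). *A continuous function on an open interval is convex if its symmetric second derivative exists and is nonnegative at every point.*

**Lemma 2.6** (Kwapień [14]). *A Banach space is isomorphic to a Hilbert space if there is $c\ge1$ such that*
$$c^{-1}\sum\|k_i\|^2\le\mathbb E\Big\|\sum\varepsilon_ik_i\Big\|^2\le c\sum\|k_i\|^2$$
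*for all finite families $\{k_i\}$ in it, where the $\varepsilon_i$ are independent uniform signs.*

For $\xi\in E^*$ and $v\in F$, the operator $x\mapsto\langle x,\xi\rangle v$ is denoted by $\xi\otimes v$.

## 3. Main results

We begin with the behaviour of (1.2) for an arbitrary step.

**Lemma 3.1.** *Let $\Omega\ne\emptyset$, $r>0$ and $u_n\to u$. Then one of the following holds for (1.2):*

(i) *some $C_n$ is empty;*

(ii) *$\|x_n\|\to\infty$;*

(iii) *$C_0=\bigcap_nC_n$ is nonempty and $x_n\to Q_{C_0}u\in\Omega$.*

*Proof.* The inequality defining $C_{n+1}$ is affine in $z$, so the sets $C_n$ are closed and convex. If (i) and (ii) fail, then $\{x_n\}$ has a weak cluster point, which lies in $C_0$. By Lemma 2.3, $x_n\to w=Q_{C_0}u$. Since $w\in C_{n+1}$,
$$\phi(w,Sw)=\lim_n\phi(w,Sx_n)\le\lim_n\phi(w,x_n)=0.$$
Hence $w\in\Omega$ by Lemma 2.2. □

**Lemma 3.2.** *For $r>0$, $x\in E$ and $y\in F$, write $b=JAx-Jy$ and $x^+=J^{-1}(Jx-rA^*b)$. Then $r$ is admissible for $A$ if and only if*
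$$\phi(x,x^+)\le2r\langle Ax-y,b\rangle,\qquad\forall x\in E,\ y\in F.\tag{3.1}$$

*Proof.* By (2.2), for every $z\in E$,
$$\phi(z,x^+)-\phi(z,x)=\phi(x,x^+)-2r\langle Ax-y,b\rangle-2r\langle y-Az,b\rangle.\tag{3.2}$$
Assume (3.1), and take $y=Q_DAx$ and $z\in\Omega$. Lemma 2.1 gives $\langle y-Az,b\rangle\ge0$, and then
$$\phi(z,Sx)\le\phi(z,x^+)\le\phi(z,x).$$
Thus $\Omega\subset C_n$ for all $n$. By Lemmas 2.3 and 3.1, $x_n\to Q_{C_0}u\in\Omega$. As $\Omega\subset C_0$, this limit is $Q_\Omega u$.

Conversely, suppose that (3.1) fails at $(x,y)$. Its right side is nonnegative, so $A^*b\ne0$. Hence there is $z\in E$ with $\langle y-Az,b\rangle=0$. Take
$$C=E,\qquad D=\{v\in F:\langle v-y,b\rangle\le0\},\qquad x_1=x,\qquad u_n=z.$$
Then $z\in\Omega$, $Q_DAx=y$ and $Sx=x^+$. By (3.2), $z$ lies outside the closed set $C_2$. So $\{x_n\}$ cannot converge to $Q_\Omega z=z$. □

We can now prove the criterion. We put $1/\infty=0$.

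**Theorem 3.3.** *Let $A:E\to F$ be a nonzero bounded linear operator. Its admissible steps form an interval $(0,\rho(A)]$, where*
$$\frac1{L(A)}\le\rho(A)\le\frac2{L(A)}.\tag{3.3}$$
*If $r>2/L(A)$, there are a line $C$, a singleton $D$ and a point $x_1$ such that $\Omega$ is a singleton and, for every convergent sequence $\{u_n\}$, either some $C_n$ is empty or $\|x_n\|\to\infty$.*

*If $E$ is a Hilbert space and $A$ has dense range, then $\rho(A)=2/L(A)$.*

*Proof.* The left side of (3.1) equals $\|x\|^2-2\langle x,Jx-rA^*b\rangle+\|Jx-rA^*b\|^2$. This is a continuous convex function of $r$ vanishing at $0$. So the admissible steps form an initial interval of $(0,\infty)$ which is relatively closed.

From (2.2) and $\phi(Ax+k,y)\ge0$ we have
$$-2\langle k,b\rangle\le\phi(Ax+k,Ax)+\phi(Ax,y),\qquad\forall k\in F.\tag{3.4}$$
Suppose that $rL(A)\le1$. Using (2.3), and (3.4) with $k=A(x^+-x)$, we get
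$$\begin{aligned}\phi(x,x^+)+\phi(x^+,x)&=2r\langle Ax-Ax^+,b\rangle\\&\le r\phi(Ax^+,Ax)+r\phi(Ax,y)\\&\le\phi(x^+,x)+2r\langle Ax-y,b\rangle.\end{aligned}$$
This is (3.1), and the lower bound in (3.3) follows.

Next let $r>2/L(A)$. By (2.5), the function $2\|\cdot\|^2-r\|A\cdot\|^2$ is not convex on some line $x(t)=x_0+th$. Put
$$\alpha(t)=\langle h,Jx(t)\rangle,\qquad\beta(t)=\langle Ah,JAx(t)\rangle,\qquad\gamma=r\beta-2\alpha.$$
These functions are continuous, and $\alpha$ is strictly increasing. The derivative of our nonconvex function is $-2\gamma$, so there are $a_1<a_2$ with $\gamma(a_1)<\gamma(a_2)$. In particular, $Ah\ne0$.

Let $s_1$ be the last point of $[a_1,a_2]$ at which $\gamma=\gamma(a_1)$, and let $s_2$ be the first point of $[s_1,a_2]$ at which $\gamma=\gamma(a_2)$. Choose $s_0\in(s_1,s_2)$ with $2\alpha(s_0)=\alpha(s_1)+\alpha(s_2)$. By construction,
$$\gamma(s_1)<\gamma(s_0)<\gamma(s_2).$$
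Take $C=x(\mathbb R)$ and $D=\{Ax(s_0)\}$. Then $\Omega=\{x(s_0)\}$. Lemma 2.1 shows that $Sx(t)=x(t')$, where
$$\alpha(t')=\alpha(t)-r\big(\beta(t)-\beta(s_0)\big)=2\alpha(s_0)-\alpha(t)-\big(\gamma(t)-\gamma(s_0)\big).$$
Consequently,
$$s_2'<s_1<s_0<s_2<s_1'.\tag{3.5}$$

Put $V(t)=\phi(x(s_0),x(t))$. If $s$ lies strictly between $s_0$ and $t$, then (2.2) gives
$$V(t)-V(s)=\phi(x(s),x(t))+2(s-s_0)\big(\alpha(t)-\alpha(s)\big)>0.$$
By (3.5), $V(s_1')+V(s_2')>V(s_2)+V(s_1)$. So $V(s_i')>V(s_i)$ for some $i\in\{1,2\}$. With $x_1=x(s_i)$ we therefore have $\Omega\cap C_2=\emptyset$, which excludes case (iii) of Lemma 3.1. This proves the second assertion and the upper bound in (3.3).

Finally, let $E$ be a Hilbert space, let $A$ have dense range, and let $L=L(A)<\infty$. Taking $k=-AA^*b/L$ in (3.4), we obtain
$$\|A^*(Jv-Jy)\|^2\le L\phi(v,y)$$
for $v=Ax$, and by density for all $v,y\in F$. Interchanging $v$ and $y$ and adding gives $\|A^*b\|^2\le L\langle Ax-y,b\rangle$. Since $\phi(x,x^+)=r^2\|A^*b\|^2$, inequality (3.1) holds for $r=2/L$. □

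The obstruction also affects the plain iteration of $S$. If the line in the proof is replaced by the segment $[x(s_1),x(s_2)]$, then (3.5) and Lemma 2.1 show that $S$ interchanges the two endpoints.

The constant $2$ in (3.3) is attained in Hilbert spaces. The constant $1$ is also best possible. To see this, let $A$ be the identity of $\ell^p_2$, so that $L(A)=1$. Let $\varepsilon>0$, let $y$ be the unit vector in the direction $(1,\varepsilon)$, and let $Jx=Jy+b$ with $b=(\varepsilon,-1)$. Since $\langle y,b\rangle=0$, inequality (3.1) becomes
$$\|Jy-(r-1)b\|\le\|Jy+b\|.$$
As $p\to1$, we have $Jy\to(1,1)$ and the dual norm tends to the maximum norm. The right side tends to $1+\varepsilon$, and the limit of the left side is at least $r$. Hence $\rho(A)\to1$.

We next consider steps that depend on $A$ only through its norm. The necessary conditions come from the following lemma.

**Lemma 3.4.** *Let $\dim E\ge2$, let $A_0:E\to F$ be bounded and linear, and let $N,\varepsilon>0$. Suppose that $L(A_0+B)\le N$ whenever $B$ has rank at most two and $\|B\|\le\varepsilon$. Then $\kappa(E)>0$. Moreover, every two-dimensional subspace $G\subset E$ contains a point $x$ such that, for some $\delta,M>0$,*
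$$\phi(y+k,y)\le M\|k\|^2\quad\text{whenever }\|y-A_0x\|\le\delta\text{ and }k\in F.\tag{3.6}$$
*In particular, $\sigma(F)<\infty$ if $A_0$ vanishes on $G$.*

*Proof.* Let $x,x'\in E$ with $x\ne0$, and put $d=\phi(x',x)^{1/2}$. Write $x'=\lambda x+w$ with $\|w\|=\operatorname{dist}(x',\mathbb Rx)$. Choose $\xi\in E^*$ with $\|\xi\|\le1$, $\langle x,\xi\rangle=0$ and $\langle x',\xi\rangle=\|w\|$. Choose $v\in F$ of norm $\varepsilon$ such that $A_0x'$ is a nonnegative multiple of $v$. For $A_1=A_0+\xi\otimes v$ we have
$$A_1x=A_0x,\qquad\|A_1x'\|=\|A_0x'\|+\varepsilon\|w\|.$$
By (2.1), $\big|\|A_ix'\|-\|A_ix\|\big|\le\sqrt N\,d$ for $i=0,1$. Hence $\varepsilon\|w\|\le2\sqrt N\,d$.

With $j=Jx/\|x\|$ we also have $d^2\ge(\langle x',j\rangle-\|x\|)^2$, so $|\lambda-1|\,\|x\|\le d+\|w\|$. Therefore
$$\|x'-x\|\le d+2\|w\|\le(1+4\sqrt N/\varepsilon)\,d.$$
The resulting bound is trivial for $x=0$. Thus $\kappa(E)>0$.

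Now let $x_0,h$ be a basis of $G$. The increasing function $\alpha(t)=\langle h,J(x_0+th)\rangle$ grows at most linearly and is differentiable at some $t_0$. Put $x=x_0+t_0h$. By (2.3), there is $c>0$ with
$$\phi(x+th,x)\le2t\big(\alpha(t_0+t)-\alpha(t_0)\big)\le ct^2,\qquad\forall t\in\mathbb R.$$
Take $\xi,\eta\in E^*$ biorthogonal to $x,h$, and put $\delta=\varepsilon/(\|\xi\|+\|\eta\|)$. Let $\|y-A_0x\|\le\delta$ and $\|k\|=\delta$. The hypothesis applies to
$$A_\pm=A_0+\xi\otimes(y-A_0x)\pm\eta\otimes k.$$
Since $A_\pm x=y$ and $A_\pm(x\pm th)=y+tk\pm tA_0h$, we have $\phi(y+tk\pm tA_0h,y)\le Nct^2$. Convexity gives $\phi(y+tk,y)\le Nct^2$, which is (3.6) with $M=Nc/\delta^2$. If $A_0x=0$, homogeneity extends (3.6) to all $y\in F$. □

**Theorem 3.5.** *Let $\dim E\ge2$ and put $\rho(E,F)=\inf_{A\ne0}\rho(A)\|A\|^2$. Then*
$$\rho(E,F)\ge\frac{2\kappa(E)}{\sigma(F)},\tag{3.7}$$
*and $\rho(E,F)>0$ if and only if $E$ is 2-uniformly convex and $F$ is 2-uniformly smooth. If $E$ is a Hilbert space, then $\rho(E,F)=2/\sigma(F)$. If $E=L^p(\mu)$ with $p\le2$, then $\rho(E,F)=2(p-1)/\sigma(F)$.*

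*Proof.* For (3.7) we may assume that $\kappa=\kappa(E)>0$ and $\sigma=\sigma(F)<\infty$. By (2.3),
$$\phi(x,x^+)\le2r\|A^*b\|\,\|x-x^+\|-\kappa\|x-x^+\|^2\le r^2\|A\|^2\|b\|^2/\kappa.$$
By (2.2), $0\le\sigma\|k\|^2+\phi(v,y)+2\langle k,Jv-Jy\rangle$ for all $v,y,k\in F$. Minimizing over $k$ gives $\|Jv-Jy\|^2\le\sigma\phi(v,y)$. Interchanging $v$ and $y$ and adding, we get $\|b\|^2\le\sigma\langle Ax-y,b\rangle$. So (3.1) holds when $r\|A\|^2\le2\kappa/\sigma$, which proves (3.7).

If $\rho(E,F)>0$, then $L(A)\le2\|A\|^2/\rho(E,F)$ for all $A$ by (3.3). Lemma 3.4 with $A_0=0$ gives $\kappa(E)>0$ and $\sigma(F)<\infty$.

Let $E=L^p(\mu)$. Take disjoint unit vectors $e_1,e_2$, and put $x=2^{-1/p}(e_1+e_2)$ and $h=2^{-1/p}(e_1-e_2)$. Then $Jx,Jh$ are biorthogonal to $x,h$, and $\|x+th\|=\|x-th\|$. Lemma 2.4 gives
$$\phi(x+th,x)=(p-1)t^2+o(t^2).\tag{3.8}$$
Given $y,k\in F$ with $k\ne0$, put $A_t=tJx\otimes y+Jh\otimes k$. As $t\to0$, we have $\|A_t\|\to\|k\|$ and
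$$L(A_t)\ge\frac{t^2\phi(y+k,y)}{\phi(x+th,x)}\to\frac{\phi(y+k,y)}{p-1}.$$
By (3.3), $\rho(E,F)\le2(p-1)/\sigma(F)$. For $p\le2$, (3.7) gives equality. For a Hilbert space, use orthonormal $x,h$ and $p=2$. □

By (3.8), $\sigma(L^q)=q-1$ for $q\ge2$ in dimension at least two. For spaces of such dimension we obtain
$$\rho(L^p,L^q)=\frac{2(p-1)}{q-1},\qquad p\le2\le q.$$

When $\rho(E,F)=0$, one might still hope that each operator has a step of its own. The next theorem excludes this in infinite dimensions.

**Theorem 3.6.** *The following hold with respect to the operator norm.*

(i) *If $\dim E=\infty$ and $\rho(E,F)=0$, then the compact operators having an admissible step form a meagre subset of the space of compact operators from $E$ to $F$.*

(ii) *If $E=F$ is not isomorphic to a Hilbert space, then the operators having an admissible step form a meagre subset of the space of bounded operators on $E$.*

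*Proof.* By (2.5), the sets $\{A:L(A)\le N\}$, $N\in\mathbb N$, are closed. By Theorem 3.3, it suffices to show that they have empty interior in the space considered. Suppose that one of them contains the closed ball with centre $A_0$ and radius $\varepsilon$.

(i) Being compact, $A_0$ has norm at most $\varepsilon/4$ on some subspace of finite codimension. Choose a two-dimensional subspace $G$ of it and a projection $P$ of $E$ onto $G$ with $\|P\|\le2$. Lemma 3.4 applies with centre $A_0-A_0P$ and radius $\varepsilon/2$, and this centre vanishes on $G$. Hence $\kappa(E)>0$ and $\sigma(F)<\infty$, contrary to (3.7).

(ii) By Lemma 3.4 and (2.4), there are $y_0\in E$ and $\kappa,M,\delta>0$ such that
$$\kappa\|k\|^2\le\tfrac12\big(\|y+k\|^2+\|y-k\|^2\big)-\|y\|^2\le M\|k\|^2\tag{3.9}$$
whenever $\|y-y_0\|\le\delta$ and $k\in E$. Let $\sum\|k_i\|\le\delta$, and put $Z=\sum\varepsilon_ik_i$ and $\Delta=\mathbb E\|y_0+Z\|^2-\|y_0\|^2$. Applying (3.9) to one summand at a time gives
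$$\kappa\sum\|k_i\|^2\le\Delta\le M\sum\|k_i\|^2.$$
Applying it with $y=y_0$ and $k=Z$ gives $\kappa\,\mathbb E\|Z\|^2\le\Delta\le M\,\mathbb E\|Z\|^2$. By homogeneity, Lemma 2.6 applies with $c=M/\kappa$. This is a contradiction. □

We now turn to individual operators between Lebesgue spaces.

**Lemma 3.7.** *A nonzero bounded operator $A:L^p(\mu)\to L^q(\nu)$ has an admissible step if and only if there is $K>0$ such that*
$$W_q(Ax,Ah)\le KW_p(x,h),\qquad\forall x,h\in L^p(\mu).\tag{3.10}$$
*If (3.10) is known only for simple functions with $\operatorname{supp}h\subset\operatorname{supp}x$, then already $L(A)\le Kq_+/p_-$.*

*Proof.* If $L(A)<\infty$, then (2.4) gives $H_q(Ax,Ah)\le L(A)H_p(x,h)$, and (3.10) follows from Lemma 2.4.

Conversely, put $L=Kq_+/p_-$. For simple $x,h\in L^p(\mu)$, consider the $C^1$ function
$$\psi(t)=L\|x+th\|^2-\|A(x+th)\|^2.$$
For all but finitely many $t$ we have $\operatorname{supp}h\subset\operatorname{supp}(x+th)$, and so $W_p(x+th,h)<\infty$. At these $t$, Lemma 2.4 shows that $\psi$ has a nonnegative symmetric second derivative. By Lemma 2.5, $\psi'$ is nondecreasing between the exceptional points, and hence everywhere. Density of simple functions and (2.5) give $L(A)\le L$. Theorem 3.3 completes the proof. □

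The next theorem resembles the Banach–Lamperti description of the isometries of $L^p$ [15]. Second derivatives of the norm have been used to detect supports in the study of isometries and contractive projections [13, 17]. The relation between conditions such as (3.13) below and disjointness was studied in [1].

**Theorem 3.8.** *Let $A:L^p(\mu)\to L^q(\nu)$ be a nonzero bounded operator, where $\dim L^p(\mu)\ge2$. Put $m=\inf_{\|x\|=1}\|Ax\|$.*

(i) *If $p\le2\le q$, then $\rho(A)>0$.*

(ii) *If $p>2$, then $\rho(A)>0$ if and only if $q\ge p$, $A$ preserves disjointness and $m>0$. When these conditions hold and $q=p$,*
$$\frac{m^{p-2}}{(p-1)\|A\|^p}\le\rho(A)\le\frac{2m^{p-2}}{\|A\|^p}.$$

(iii) *Let $p\le2$ and $q<2$, and suppose that $\nu$ is purely atomic or that $A$ is onto. Then $\rho(A)>0$ if and only if either $A$ has rank one, or $p\le q$ and $A$ preserves disjointness.*

*Proof.* Assertion (i) follows from (3.7).

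*Sufficiency in (ii) and (iii).* If $p\le2$ and $A$ has rank one, then
$$\phi(Ax,Ay)=\|Ax-Ay\|^2\le\|A\|^2\phi(x,y)/(p-1),$$
so $L(A)<\infty$.

Suppose that $p\le q$ and that $A$ preserves disjointness. Let $x=\sum x_ie_i$ and $h=\sum h_ie_i$, where the $e_i$ are finitely many disjoint normalized indicators and all $x_i\ne0$. Put $a_i=\|Ae_i\|$. Then $a_i\le\|A\|$ and $a_i|x_i|\le\|Ax\|$. If $Ax=0$, then $Ah=0$. Otherwise,
$$\begin{aligned}W_q(Ax,Ah)&=\|Ax\|^{2-q}\sum a_i^p\,(a_i|x_i|)^{q-p}\,|x_i|^{p-2}h_i^2\\&\le\|A\|^p\Big(\frac{\|Ax\|}{\|x\|}\Big)^{2-p}W_p(x,h).\end{aligned}\tag{3.11}$$
So Lemma 3.7 applies, with $K=\|A\|^2$ if $p\le2$, and with $K=\|A\|^pm^{2-p}$ if $p>2$ and $m>0$.

For the rest of the proof, assume that $L=L(A)<\infty$. If $x,h$ are disjoint unit vectors with disjoint images, then the inequality $\phi(Ax+tAh,Ax)\le L\phi(x+th,x)$ reads
$$\big(\|Ax\|^q+t^q\|Ah\|^q\big)^{2/q}-\|Ax\|^2\le L\big((1+t^p)^{2/p}-1\big),\qquad t>0.\tag{3.12}$$
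When both images are nonzero, letting $t\to0$ shows that $q\ge p$.

*Necessity in (ii).* If $x,h$ are disjoint and nonzero, then $W_p(x,h)=0$, and so $W_q(Ax,Ah)=0$. Hence $Ax$ and $Ah$ are disjoint, and $Ax=0$ implies $Ah=0$.

Split the measure space into two sets of positive measure, and let $E_1,E_2$ be the corresponding subspaces. As $A$ is nonzero on one of them, it is injective on the other, and therefore on both. So (3.12) gives $q\ge p$. Let $x,h$ be unit vectors, one from each subspace. Taking $t=\|Ax\|/\|Ah\|$ in (3.12) and using $(1+t^p)^{2/p}-1\le t^p$, we get
$$(2^{2/q}-1)\|Ah\|^p\le L\|Ax\|^{p-2}.$$
Fixing $h$, we see that $A$ is bounded below on each $E_i$. Since $AE_1$ and $AE_2$ are disjoint, $m>0$.

Now let $q=p$, and let $e_i$ and $a_i$ be as above. Letting $t\to0$ in (3.12) gives $a_i^pa_j^{2-p}\le L$ for $i\ne j$. This also holds for $i=j$, because $\|A\|^2\le L$. On the unit sphere of the span of the $e_i$, the values of $\|A\cdot\|$ lie between $\min a_i$ and $\max a_i$. Any two simple functions lie in such a span, so $\|A\|^pm^{2-p}\le L$ by density. Lemma 3.7 and (3.11) give $L\le(p-1)\|A\|^pm^{2-p}$. The estimate for $\rho(A)$ follows from (3.3).

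*Necessity in (iii).* Suppose that $A$ has rank at least two. We first show that
$$Ax\ne0,\quad\operatorname{supp}h\subset\operatorname{supp}x\quad\Longrightarrow\quad\operatorname{supp}Ah\subset\operatorname{supp}Ax.\tag{3.13}$$
The functions $h_n=h\mathbf 1_{\{|h|\le n|x|\}}$ converge to $h$ and satisfy $W_p(x,h_n)<\infty$. Thus $W_q(Ax,Ah_n)<\infty$. As $q<2$, this forces $Ah_n=0$ on $\{Ax=0\}$, and (3.13) follows in the limit.

We shall also use that, for any $x,w$,
$$\operatorname{supp}(x+sw)=\operatorname{supp}x\cup\operatorname{supp}w\quad\text{for all but countably many }s\in\mathbb R.\tag{3.14}$$
This holds because the sets $\{x=-sw\ne0\}$ are pairwise disjoint. Let $x_1,x_2$ be disjoint functions. We claim that $Ax_1$ and $Ax_2$ are disjoint.

Suppose first that $\nu$ is purely atomic. If the claim fails, then after rescaling there is an atom on which $Ax_1=Ax_2=1$. Since the rank is at least two, there is $w$ such that $Aw$ is nonzero but vanishes on this atom. By (3.14), we can choose $s$ such that $x=x_1-x_2+sw$ satisfies $Ax\ne0$ and $\operatorname{supp}x_1\subset\operatorname{supp}x$. But $Ax$ vanishes on the atom and $Ax_1$ does not. This contradicts (3.13).

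Suppose next that $A$ is onto, and let $\chi$ be the indicator of $\operatorname{supp}x_1$. Choose $v_1,v_2$ with nonzero disjoint images. If $Aw=0$, then (3.13), applied to $v_i+sw$ with $s$ given by (3.14), shows that $\operatorname{supp}A(\chi w)\subset\operatorname{supp}Av_i$ for $i=1,2$. Hence $A(\chi w)=0$. So
$$\Pi(Ax)=A(\chi x)$$
defines a linear operator on $L^q(\nu)$, which is bounded by the open mapping theorem. By (3.13), $\operatorname{supp}\Pi y\subset\operatorname{supp}y$ for all $y$. Therefore $\Pi$ commutes with multiplication by indicators, and hence by all bounded measurable functions. We have $\Pi Ax_1=Ax_1$ and $\Pi Ax_2=0$. The function $y=\min\{|Ax_1|,|Ax_2|\}$ can be written as $g_1Ax_1$ and as $g_2Ax_2$ with $g_1,g_2$ bounded. Thus $y=\Pi y=0$, and the claim is proved.

In both cases $A$ preserves disjointness. By density, $A$ has rank at least two on the span of finitely many disjoint indicators. Two of these have nonzero images, so (3.12) gives $p\le q$. □

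The additional hypothesis in (iii) cannot be omitted. Let $p\le2$ and $q<2$, and let the range of $A:L^p(\mu)\to L^q[0,1]$ be the space of polynomials of degree at most $n$, where $n\ge1$. Such an operator has rank at least two and does not preserve disjointness. We show that $\rho(A)>0$ if $q>2-1/n$.

Write a nonzero polynomial in the range as $y=c\lambda_1\cdots\lambda_n$, where the $\lambda_i$ are complex affine functions with $\max_{[0,1]}|\lambda_i|=1$. Then $\|y\|\le|c|$. Also $|\lambda_i(s)|\ge|s-s_i|/2$ on $[0,1]$, where $s_i$ minimizes $|\lambda_i|$ there. Since $n(2-q)<1$, Hölder's inequality bounds $\|y\|^{2-q}\int|y|^{q-2}$ independently of $y$. As the range is finite-dimensional, $W_q(Ax,Ah)\le K\|h\|^2$ for some $K$. Hölder's inequality also gives $\|h\|^2\le W_p(x,h)$, so (3.10) holds.

For $p=2$ this threshold is exact. Indeed, $W_2$ is always finite, whereas $W_q(s^n,1)=\infty$ when $q\le2-1/n$. For general operators outside the cases of Theorem 3.8, we have no description more explicit than (3.10).

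The problem constructed in Theorem 3.3 depends on $r$. The following example, which satisfies the hypotheses of Theorem 1.1, shows that a single problem can defeat every step size.

**Example 3.9.** Let $E=\ell^2_2$ and $F=\ell^q_2$ with $q<2$, and let $A$ be the identity. Take $C=\{(1,t):t\in\mathbb R\}$ and $D=\{(1,0)\}$. For any $r>0$,
$$S(1,t)=(1,t-r\beta(t)),\qquad\beta(t)=(1+|t|^q)^{2/q-1}|t|^{q-1}\operatorname{sgn}t.$$
Let $u_n=x_1=(1,t_1)$ with $t_1>0$. As long as $t_1,\dots,t_n$ are positive, (1.2) gives
$$C_{n+1}=\mathbb R\times(-\infty,t_{n+1}],\qquad x_{n+1}=(1,t_{n+1}),\qquad t_{n+1}=t_n-\tfrac r2\beta(t_n).$$
If all $t_n$ were positive they would decrease to $0$, which is impossible because $\beta(t)/t\to\infty$ as $t\downarrow0$. Let $t_n$ be the first nonpositive term. If $t_n<0$, the next half-plane is $\{t\ge t_n+\frac r2|\beta(t_n)|\}$, and so $C_{n+1}=\emptyset$. The map $t\mapsto t-\frac r2\beta(t)$ is analytic and nonconstant on $(0,\infty)$, so $t_n=0$ occurs for at most countably many $t_1$. Thus, for every $r>0$ and all but countably many $t_1>0$, the method stops with an empty set.

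We finally explain why (1.2) uses $\phi$ in place of the norm of $E$. Suppose that $\dim E\ge3$ and that $E$ is not a Hilbert space. By James's theorem [10], Birkhoff orthogonality in $E$ is not symmetric. So there are $v,w\in E$ with $\|v\|\le\|v+sw\|$ for all $s\in\mathbb R$ and $\|v+w\|<\|w\|$. Take $C=\mathbb Rw$, $D=F$ and $x_1=v+w$. The step with metric projections gives $z_1=P_Cx_1=w$, whatever $A$ and $r$ may be. The closed set $\{z:\|z_1-z\|\le\|x_1-z\|\}$ then omits the solution $0$, which is the required limit for $u=0$. Hence Theorem 1.1, with its metric projections and its sets $C_n$, extends to no such space $E$.
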